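# A Short Proof of the 11/6 Bound for Sampling Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vigoda proved that the flip dynamics on the proper $k$-colorings of an $n$-vertex graph with maximum degree $\Delta$ mixes in $O(nk\log n)$ steps when $k>\frac{11}{6}\Delta$. We give a short, self-contained proof for the same chain, with the same constants. Instead of coupling two colorings, we center a test function, which lets us examine one coloring at a time.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. A *coloring* assigns to each vertex a color from $C=\{1,\dots,k\}$, and it is *proper* if no edge has the same color at both ends. The uniform distribution $\pi$ on proper colorings is known in Statistical Physics as the anti-ferromagnetic Potts model at zero temperature. One usually samples from it by running a Markov chain that converges to $\pi$. The cost is the *mixing time*, the number of steps needed to come close to $\pi$ from the worst starting point.

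Mark Jerrum [6] showed that the Glauber dynamics, which recolors one vertex per step, mixes in polynomial time when $k>2\Delta$. Jesús Salas and Alan Sokal [10] reached the same threshold through Dobrushin's uniqueness criterion. Eric Vigoda [12] was the first to pass it on general graphs. His chain, the *flip dynamics*, exchanges two colors on a small connected set of vertices, and he analyzed it by the path coupling method of Bubley and Dyer [2].

Vigoda's coupling underlies the later work on this chain. With other flip probabilities, Chen, Delcourt, Moitra, Perarnau and Postle [4] lowered $\frac{11}{6}$ by about $10^{-5}$, and Carlson and Vigoda [3] reached $1.809$ for $\Delta\ge125$. Shao and Shi [11] adapted the coupling in their work on zero-freeness.

Recently, spectral methods have gone much further for the Glauber dynamics. Following Li and Oveis Gharan [7] and Yang [13], Boban et al. [1] proved $O_\gamma(n\log n)$ mixing for $k\ge(1+\gamma)\Delta$ when $\Delta$ is large in terms of $\gamma>0$. Mizgerd [8] proved a bound of $O(n^2\Delta^{O(1)})$ for all $k\ge\Delta+2$, and he reports an independent proof of polynomial mixing in that range by Shao and Shi. The arguments in [1, 8] are considerably longer than Vigoda's, and their theorems do not contain his, which is nearly linear in $n$ for every $\Delta$.

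In this paper we give a simpler proof of Vigoda's theorem. The chain, with his flip probabilities, is defined in section 3.

**Theorem 1 (Vigoda [12])** *If $k>\frac{11}{6}\Delta$, then from any starting coloring the flip dynamics is within total variation distance $\epsilon\in(0,1)$ of $\pi$ at all times*
$$t\ \ge\ \frac{nk}{k-\frac{11}{6}\Delta}\,\log\frac n\epsilon .$$
*In particular, its mixing time is $O(nk\log n)$.*

We show that one step of the chain shrinks the Lipschitz constant of every function $f$. This criterion is the dual form of path coupling and goes back to Dobrushin [5]; see also Ollivier [9]. From Vigoda we take the extension of the chain to improper colorings, the accounting by colors, and the idea of comparing a merged cluster with its largest piece.

The simplification comes from one operation, *centering*, which we use twice. Centering at a vertex $v$ splits $f$ into a bounded part, which accounts for the gain from recoloring $v$, and a part that ignores $v$. Centering at the neighbors of $v$ then supplies a reference value that is common to all the colors $v$ might have. Hence we never have to match the clusters of one coloring with those of another. Section 5 lists the parts of the coupling proof that disappear.

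## 2 Background

Let $\Omega=C^V$ be the set of all colorings, proper or not, and let $P$ be a transition matrix on $\Omega$ for which $\pi$ is stationary. The total variation distance after $t$ steps from $\sigma$ is
$$d_\sigma(t)=\max_{X\subseteq\Omega}|P^t(\sigma,X)-\pi(X)|.$$
The mixing time is the first time from which on $d_\sigma(t)\le 1/(2e)$ for every $\sigma$.

For $f:\Omega\to\mathbb R$, write $Pf(\sigma)=\sum_\xi P(\sigma,\xi)f(\xi)$. Let $\mathrm{Lip}(f)$ be the largest change in $f$ caused by recoloring one vertex. Recoloring $j$ vertices then changes $f$ by at most $j\,\mathrm{Lip}(f)$. The following lemma is standard.

**Lemma 2** *If $\mathrm{Lip}(f)\le1$ implies $\mathrm{Lip}(Pf)\le\beta$, then $d_\sigma(t)\le n\beta^t$ for all $\sigma$ and $t$.*

**Proof:** Let $f$ be the indicator of $X$. By scaling and induction, $\mathrm{Lip}(P^tf)\le\beta^t$. By stationarity,
$$|P^t(\sigma,X)-\pi(X)|=\Big|\sum_\xi\pi(\xi)\big(P^tf(\sigma)-P^tf(\xi)\big)\Big|\le n\beta^t.\qquad\blacksquare$$

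Let $\sigma^{u\leftarrow c}$ be $\sigma$ with the color of $u$ replaced by $c$. The *center of $f$ at $u$* is the function
$$f_u(\sigma)=\tfrac12\Big(\max_c f(\sigma^{u\leftarrow c})+\min_c f(\sigma^{u\leftarrow c})\Big).$$
If $\mathrm{Lip}(f)\le1$, then
$$f_u\text{ ignores the color of }u,\qquad \mathrm{Lip}(f_u)\le1,\qquad |f-f_u|\le\tfrac12. \tag{1}$$
The second property holds because maxima, minima and averages preserve a Lipschitz bound. The third holds because the values $f(\sigma^{u\leftarrow c})$, which include $f(\sigma)$, span an interval of length at most $1$ with midpoint $f_u(\sigma)$.

## 3 Markov Chain

Given $\sigma\in\Omega$ and distinct colors $a,c$, consider the graph formed by the vertices colored $a$ or $c$ and the edges of $G$ that have one end of each color. Its components are the *$\{a,c\}$-clusters* of $\sigma$. Clusters with different color pairs count as different. To *flip* a cluster $S$ is to exchange its two colors on $S$, and the result is written $\sigma^S$.

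One step of the flip dynamics from $\sigma$ is as follows.

- Pick $(u,c)\in V\times C$ uniformly at random. If $c=\sigma(u)$, stay at $\sigma$.
- Otherwise let $S$ be the $\{\sigma(u),c\}$-cluster containing $u$. Flip it with probability $p_{|S|}/|S|$, and stay at $\sigma$ with the remaining probability.

Vigoda's parameters are $(p_1,\dots,p_6)=(1,\frac{13}{42},\frac16,\frac2{21},\frac1{21},\frac1{84})$, with $p_\alpha=0$ for $\alpha\ge7$. In units of $\frac1{84}$ they are the non-increasing sequence $84,26,14,8,4,1,0,\dots$, from which one reads off that, for all $\alpha\ge1$,
$$(\alpha-1)(p_\alpha-p_{\alpha+1})\le\tfrac{12}{84},\qquad(\alpha-1)p_\alpha\le\tfrac13,\qquad(\alpha-2)p_\alpha\le\tfrac14. \tag{2}$$

From now on $P$ is the transition matrix of this chain. A cluster $S$ is selected by exactly $|S|$ pairs $(u,c)$, so it is flipped with probability $p_{|S|}/(nk)$. Therefore
$$nk\big(Pf(\sigma)-f(\sigma)\big)=\sum_{\text{clusters }S\text{ of }\sigma}p_{|S|}\big(f(\sigma^S)-f(\sigma)\big). \tag{3}$$

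If $\sigma$ is proper, then so is $\sigma^S$, and $S$ is a cluster of $\sigma^S$ whose flip restores $\sigma$. Thus the chain never leaves the proper colorings and is symmetric on them, so $\pi$ is stationary.

## 4 Analysis

Fix a function $f$ with $\mathrm{Lip}(f)\le1$, a vertex $v$, and any coloring $\eta$ of $G-v$. Let $\sigma_a$ be the extension of $\eta$ that gives $v$ the color $a$. For $F:\Omega\to\mathbb R$, put
$$\operatorname{osc}F=\max_aF(\sigma_a)-\min_aF(\sigma_a).$$
We have to bound $\operatorname{osc}Pf$.

Let $\Gamma_c$ be the set of neighbors of $v$ with color $c$ in $\eta$, and let $\delta_c=|\Gamma_c|$. Call $c$ *free* if $\delta_c=0$, and let $k_0$ be the number of free colors. We split $f$ into $g=f_v$ and the remainder $f-g$.

**Lemma 3**

(a) $\ nk\operatorname{osc}P(f-g)\le nk-k_0$.

(b) $\ nk\operatorname{osc}Pg\le\sum_{c:\,\delta_c>0}\big(\frac{11}{6}\delta_c-1\big)$.

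**Proof of Theorem 1:**

The sum in (b) has $k-k_0$ terms, and $\sum_c\delta_c\le\Delta$. Adding (a) and (b) gives
$$nk\operatorname{osc}Pf\le nk-k+\tfrac{11}{6}\Delta .$$
Since $v$ and $\eta$ were arbitrary, Lemma 2 applies with $\beta=1-(k-\frac{11}{6}\Delta)/(nk)$. It gives $d_\sigma(t)\le ne^{-(1-\beta)t}$, which is at most $\epsilon$ at the stated times. Finally, $6k-11\Delta$ is a positive integer, so $k-\frac{11}{6}\Delta\ge\frac16$ and the mixing time is at most $\lceil 6nk\log(2en)\rceil$. ∎

**Proof of Lemma 3:**

(a) The quantity $nk\,P(f-g)(\sigma_a)$ is a sum of $nk$ terms, one for each choice $(u,c)$, namely the expected value of $f-g$ after that choice. If $u=v$ and $c$ is free, the next state is $\sigma_c$ whatever $a$ is. So $k_0$ of the terms do not depend on $a$. Each of the others lies in $[-\frac12,\frac12]$ by (1).

(b) Since $g$ ignores $v$, we regard it as a function on colorings of $G-v$. For a cluster $T$ of $\eta$, or a union of clusters with the same color pair, let
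$$h(T)=g(\eta^T)-g(\eta).$$

Consider what happens to the clusters of $\eta$ when $v$ is put back with color $a$. For each $c\ne a$, the $\{a,c\}$-clusters that meet $\Gamma_c$ merge with $v$ into one cluster. All other clusters are unchanged. If $c$ is free, the new cluster is $\{v\}$, and flipping it does not affect $g$.

If $c\neq a$ is not free, call the merging clusters $T_1,\dots,T_m$ the *pieces*. List them so that their sizes satisfy $y_1\ge\dots\ge y_m$, and let $A=1+y_1+\dots+y_m$ be the size of the merged cluster. Define
$$R_c(a)=\sum_{i=1}^mp_{y_i}h(T_i)-p_A\,h(T_1\cup\dots\cup T_m),$$
and set $R_c(c)=0$. Then (3) becomes
$$nk\big(Pg(\sigma_a)-g(\eta)\big)=\sum_{\text{clusters }T\text{ of }\eta}p_{|T|}h(T)\ -\sum_{c:\,\delta_c>0}R_c(a).$$
The first sum does not depend on $a$. By the following claim, each $R_c(a)$ stays in an interval of length $\frac{11}{6}\delta_c-1$ as $a$ varies, which proves (b). ∎

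**Claim 4** *If $\delta_c>0$, there is a number $M_c$ such that $|R_c(a)-M_c|\le\frac{11}{12}\delta_c-\frac12$ for every color $a$.*

**Proof of Claim 4:**

We center $g$ at each $w\in\Gamma_c$. Let
$$\mu_w=g_w(\eta)-g(\eta),\qquad M_c=2\theta\sum_{w\in\Gamma_c}\mu_w,\qquad \theta=\begin{cases}23/84&\text{if }\delta_c=1,\\ 1/3&\text{if }\delta_c\ge2.\end{cases}$$
Both values of $\theta$ satisfy $p_2\le2\theta\le1-p_2$. By (1), $|\mu_w|\le\frac12$. This settles the color $a=c$, since $|M_c|\le\frac13\delta_c\le\frac{11}{12}\delta_c-\frac12$.

Now let $a\ne c$, and choose a vertex $w_i\in T_i\cap\Gamma_c$ in each piece. These vertices are distinct, so $m\le\delta_c$. Flipping $T_i$ recolors $y_i-1$ vertices besides $w_i$, so it changes $g_{w_i}$ by at most $y_i-1$. Hence, by (1),
$$|h(T_i)-\mu_{w_i}|=|g(\eta^{T_i})-g_{w_i}(\eta)|\le y_i-\tfrac12 .$$

Let $q_1=p_{y_1}-p_A\ge0$, and let $q_i=p_{y_i}$ for $i\ge2$. Then
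$$R_c(a)-M_c=p_A\big(h(T_1)-h(T_1\cup\dots\cup T_m)\big)+\sum_{i=1}^m\Big(q_i\big(h(T_i)-\mu_{w_i}\big)+(q_i-2\theta)\mu_{w_i}\Big)-2\theta\sum_{w}\mu_w,$$
where the last sum is over the $\delta_c-m$ vertices of $\Gamma_c$ that were not chosen. Bounding each term separately,
$$|R_c(a)-M_c|\ \le\ B:=(y_2+\dots+y_m)\,p_A+\sum_{i=1}^me_i+(\delta_c-m)\theta, \tag{4}$$
where $e_i=q_i(y_i-\frac12)+\frac12|q_i-2\theta|$. If $y_i=1$ then $q_i\ge1-p_2\ge2\theta$, and otherwise $q_i\le p_2\le2\theta$. Thus
$$e_i=\begin{cases}q_i-\theta&\text{if }y_i=1,\\ (y_i-1)q_i+\theta&\text{if }y_i\ge2.\end{cases} \tag{5}$$
The values of $\theta$ were chosen to balance the two lines of (5).

• Suppose $\delta_c=1$. Then $B=e_1$ and $q_1=p_{y_1}-p_{y_1+1}$. The first line of (5) equals $\frac{58-23}{84}$, and by (2) the second is at most $\frac{12+23}{84}$. Both numbers are $\frac5{12}$, as required.

• Suppose $\delta_c\ge2$. The required bound can be written as $\frac23\delta_c+\frac14(\delta_c-2)$. With $p_{y_i}$ in place of $q_i$, both lines of (5) are at most $\frac23$, by (2). Taking account of the $p_A$ subtracted in $q_1$, we obtain
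$$B\le\tfrac23\delta_c+\big(y_2+\dots+y_m-\max(1,y_1-1)\big)\,p_A .$$
The last term is at most $(A-2)p_A\le\frac14$, which suffices when $\delta_c\ge3$. When $\delta_c=2$, that term can be positive only if $m=2$, $y_1=y_2\ge2$ and $A\le6$. This forces $y_1=y_2=2$, and then (4) reads
$$B=2p_5+\big(p_2-p_5+\tfrac13\big)+\big(p_2+\tfrac13\big)=\tfrac43,$$
again as required. ∎

**Remark**

Vigoda's application to phase transitions uses Theorem 1 with boundary conditions: some vertices are pinned to a proper partial coloring, and clusters containing a pinned vertex are never flipped. Our proof covers this setting, with $\Omega$ and $\pi$ restricted to colorings that respect the pinning. Take $v$ unpinned and put $\mu_w=0$ for pinned $w$. Omit from all sums the clusters that contain a pinned vertex, so that $p_A$ is replaced by $0$ whenever a piece is omitted. If all pieces are omitted, then $R_c(a)=0$, as for $a=c$. If only some are, then $\delta_c\ge2$ and $B\le\frac23\delta_c$.

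## 5 Comparison with the Coupling Proof

By Kantorovich duality, our bound on $\mathrm{Lip}(Pf)$ is equivalent to the one-step contraction in Hamming distance that Vigoda proves. Three parts of his argument are no longer needed to reach it.

*The coupling.* The proof in [12] constructs a joint transition with five kinds of moves for each color and computes the effect of each. Here the identity (3) and the triangle inequality take its place. The saving that Vigoda obtains by flipping two overlapping clusters together comes from the center $g_w$ at their common vertex.

*The two-sided maximization.* The cost of the coupling depends on two lists of cluster sizes, one for each coloring. The lists interact through minima, and their largest entries may belong to different neighbors. For $\delta_c=2$ this leads to a maximization in four variables with its own case analysis [12, Claim 6]. For $\delta_c>2$ it leads to cases according to the positions of the two largest entries. The bound (4) involves one sorted list, and it does not matter which neighbor lies in which piece.

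*The exceptional colors.* In an improper coloring, the two colors given to $v$ may also occur on its neighbors, and then the classes of coupled moves can overlap. This is the special case (\*) of [12], and it also receives separate treatment in [4, Appendix A] and [3, Section 5]. We give $v$ one color at a time, so there is no overlap. All that remains of this case is the convention $R_c(c)=0$.

## 6 Conclusions

Claim 4 is the only place where the values of $p_2,p_3,\dots$ are used. Retuning them cannot lower the constant $\frac{11}{6}$ in this argument, because Chen et al. [4] showed that below it no choice of parameters gives one-step contraction in Hamming distance on all graphs. One of their proofs, and that of Carlson and Vigoda [3], passes this barrier by changing the metric. It would be interesting to know whether centering shortens those arguments as well.
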